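# Tilted Estimation of Volatility Functions up to the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Phillips and Xu (2007) estimate a conditional variance by averaging squared residuals with empirical likelihood weights. They prove asymptotic normality in the interior and at distance $ch$ from an endpoint, where $h$ is the bandwidth and $c>0$ is fixed. We remove the restriction that $c$ is fixed. The data are absolutely regular, the regressor is scalar with bounded support, and smoothness, moment, joint density and bandwidth conditions are imposed. There is a sharp transition at $c\approx1/\log(nh)$. Above it the normal approximation holds, at it the rate is logarithmic and the limit is a Poisson series, and at any fixed fraction of it the estimator is inconsistent. We then give a different tilt that has non-negative weights and is asymptotically normal at every point, endpoints included. Its integrated squared error is $O_p(n^{-4/5})$, whereas that of the empirical likelihood tilt is not $o_p((n\log n)^{-1/2})$. With independent errors, its asymptotic risk equals the minimax risk of non-negative quadratic estimators at every point. With Gaussian errors, it is also rate optimal among all estimators that are monotone in the squared errors.

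*Keywords:* Boundary effects; Conditional variance function; Empirical likelihood; Minimax risk; Poisson limit; Re-weighted Nadaraya-Watson estimator; Volatility.

*JEL Classification:* C14, C22

## 1 Introduction

A variance estimate should be non-negative, and it is natural to ask that a larger shock should never lower it. We study estimators with these properties in the model

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad E(\varepsilon_i|X_i)=0,\quad Var(\varepsilon_i|X_i)=1,\tag{1}$$

where $(X_i,Y_i)$, $i=1,\dots,n$, is a stationary series and both $m$ and $\sigma^2$ are unknown.

Fan and Yao (1998) showed that a local linear fit to squared residuals performs as well as if $m$ were known. Some of its weights can be negative, however. Ziegelmann (2002) and Yu and Jones (2004) obtained positivity by fitting an exponential. Phillips and Xu (2007) obtained it by tilting the Nadaraya-Watson weights, as Hall and Presnell (1999), Hall, Wolff and Yao (1999) and Cai (2001, 2002) had done in other problems; see also Xu and Phillips (2011). Their Theorem 1 gives a normal limit at rate $\sqrt{nh}$, both in the interior and at distance $ch$ from an endpoint for fixed $c>0$.

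Later work on variance estimation has improved efficiency under non-normal errors (Chen, Cheng and Peng, 2009, Jin, Su and Xiao, 2015) and has determined the effect of a rough mean (Shen, Gao, Witten and Han, 2020, Aronow and Lopatto, 2026). To our knowledge, the boundary theory of tilted estimators still requires $c$ to be fixed and positive.

This paper completes that theory. We give a necessary and sufficient condition for the normal approximation of Phillips and Xu to hold when $c$ varies with $n$, and we find the limit laws when it fails. If $c\log(nh)\to\gamma<1$, the observation nearest the endpoint receives limiting weight $1-\gamma$ and the estimator is inconsistent. This happens even though the number of observations on each side of the design point tends to infinity. Empirical likelihood weights are known to degenerate under misspecified moment conditions (Schennach, 2007, Ghosh and Chaudhuri, 2019), and the effect found here is of that kind.

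The failure can be removed without giving up non-negative weights. We choose the weights by minimizing a mean squared error criterion over the simplex. Choosing weights by a risk criterion goes back to Sacks and Ylvisaker (1978); see also Armstrong and Kolesár (2018). Zubizarreta (2015) used non-negative weights of least variance under approximate moment restrictions. Our contribution is a limit theory for such weights that holds on the whole support, with dependent data and an estimated mean, together with matching lower bounds.

Section 2.1 defines the two estimators and Section 2.2 gives their limit theory. Section 3 proves lower bounds for other estimators. Section 4 summarizes, and the appendix contains the proofs.

## 2 Main Results

### 2.1 The estimators

Take the support of $X$ to be $[0,1]$. Let $\widehat m$ be the local linear estimator of $m$ with kernel $W$ and bandwidth $h_2$, and put $\widehat r_i=Y_i-\widehat m(X_i)$.

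For a kernel $K$ and a bandwidth $h$, write $u_i=(X_i-x)/h$ and $z(u)=uK(u)$. The estimator of Phillips and Xu is

$$\widehat\sigma^2(x)=\sum_{i=1}^n\widehat p_i\widehat r_i^2,\qquad \widehat p_i\propto\frac{K(u_i)}{1+\widehat\lambda z(u_i)},\qquad\sum_{i=1}^n\frac{z(u_i)}{1+\widehat\lambda z(u_i)}=0,\tag{2}$$

where the $\widehat p_i$ sum to one and all denominators are positive. It exists when the $z(u_i)$ take both signs. The last equation says that $\sum\widehat p_i(X_i-x)=0$.

For the new estimator, write $d_i=X_i-x$ and fix constants $A,B>0$. Let $(\widetilde p_i)$ be the unique solution of

$$Q_n(x)=\min_{p_i\ge0,\ \sum p_i=1}\Big\{\sum p_i^2+A\Big(\sum p_id_i\Big)^2+B\Big(\sum p_id_i^2\Big)^2\Big\},\tag{3}$$

and set

$$\widetilde\sigma^2(x)=\sum_{i=1}^n\widetilde p_i\widehat r_i^2,\qquad\mu_j=\sum_{i=1}^n\widetilde p_id_i^j\quad(j=1,2).$$

This estimator exists for every sample and every $x$. The first order conditions give

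$$\widetilde p_i=\big(Q_n(x)-A\mu_1d_i-B\mu_2d_i^2\big)_+,\tag{4}$$

where the intercept is identified by multiplying by $\widetilde p_i$ and summing. The constant $B$ plays the role of the bandwidth, and $A$ determines how far the first moment restriction may be relaxed.

### 2.2 Limit theory

Let $f$ be the density of $X$. Put $\xi^2(x)=Var(\varepsilon^2|X=x)$ and $V(x)=\sigma^4(x)\xi^2(x)$. The first two derivatives of $\sigma^2$ are written $\dot\sigma^2$ and $\ddot\sigma^2$.

**Assumption**

(i) On $[0,1]$, $f$ is positive and Lipschitz, $m$ and $\sigma^2$ are twice continuously differentiable, and $V>0$.

(ii) For some $\delta>0$, $\sup_xE(|\varepsilon|^{4(1+\delta)}|X=x)<\infty$. The conditional law $F_x$ of $\varepsilon^2$ given $X=x$ is weakly continuous in $x$.

(iii) The densities of $(X_1,X_j)$, $j\ge2$, are uniformly bounded.

(iv) $K$ and $W$ are symmetric Lipschitz densities, positive on $(-1,1)$ and zero elsewhere.

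(v) $\{(X_i,Y_i)\}$ is strictly stationary and absolutely regular, with $\sum_jj^2\beta(j)^{\delta/(1+\delta)}<\infty$.

(vi) $nh\to\infty$, $nh^5=O(1)$, $n^{3/10}h_2\to\infty$ and $n^{1/10}h_2\to0$.

The mixing condition is that of Phillips and Xu. We impose the smoothness conditions on the whole support, state the moment condition conditionally, add continuity of $F_x$ and positivity of the kernels, and use (iii) in place of their bound on the conditional density of the responses. Their condition $\liminf nh^4>0$ is not needed. The upper bounds on the bandwidths make the smoothing remainders negligible. Note that (i) and (ii) make $V$ continuous.

By reflection it is enough to consider $x=x_n\le1/2$. Write $x=ch$, where $c=c_n>0$ may now vary. Let $\lambda_c$ be the root of $\int_{-c}^1z/(1+\lambda z)\,du=0$ with $1+\lambda z>0$ on $[-c,1]$. Put $g_c=K/(1+\lambda_cz)$ and

$$\overline K_0=\int_{-c}^1g_c,\qquad\overline K_1=\int_{-c}^1u^2g_c,\qquad\overline K_2=\int_{-c}^1g_c^2,\qquad s_n^2=\frac{\overline K_2V(x)}{nh\overline K_0^2f(x)}.$$

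These are the constants of Phillips and Xu. For $c\ge1$ we have $\lambda_c=0$, and they reduce to the interior constants. The behavior of $\widehat\sigma^2(x)$ is governed by

$$\tau_n=nf(0)x\,\{1-\lambda_ccK(c)\}.$$

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process on $(0,\infty)$. Let $\chi_1,\chi_2,\dots$ be independent draws from $F_0$, independent of that process. Almost surely, the function

$$\Psi(t)=\lim_{R\to\infty}\Big\{\sum_{\Gamma_j\le R}\frac1{\Gamma_j+t}-\log R\Big\},\qquad t>-\Gamma_1,$$

is continuous and decreases strictly from $+\infty$ to $-\infty$. Let $T_\tau$ solve $\Psi(T_\tau)=-\log\tau$.

**Theorem 1.** *Let the Assumption hold, and let $x=ch\in(0,1/2]$ satisfy $nx\to\infty$.*

*(i) The convergence*

$$s_n^{-1}\Big(\widehat\sigma^2(x)-\sigma^2(x)-\frac{h^2\overline K_1}{2\overline K_0}\ddot\sigma^2(x)\Big)\xrightarrow{d}\mathcal N(0,1)\tag{5}$$

*holds if and only if $\tau_n\to\infty$.*

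*(ii) If $\tau_n\to\tau\in(0,\infty)$, then*

$$\log(nh)\big(\widehat\sigma^2(x)-\sigma^2(x)\big)\xrightarrow{d}\sigma^2(0)\sum_{j\ge1}\frac{\chi_j-1}{\Gamma_j+T_\tau},$$

*and this limit is not normal.*

*(iii) If $\tau_n\to0$, then*

$$\frac{\widehat\sigma^2(x)-\sigma^2(x)}{c\log(1/\tau_n)}\xrightarrow{d}\sigma^2(0)(\chi_1-1).$$

*If $c$ is bounded away from zero, then $\tau_n\to\infty$. If $c\to0$, then*

$$\tau_n=nh\exp\{-(1+o(1))/c\},\qquad s_n^2\sim V(0)c^2/\tau_n.\tag{6}$$

**Corollary 1.** *Under the conditions of Theorem 1, the following hold.*

*(i) If $c\log(nh)\to\gamma\in(1,\infty]$, then (5) holds with $s_n=(nh)^{-(1-1/\gamma)/2+o(1)}$.*

*(ii) If $c\log(nh)\to\gamma\in[0,1)$, then $\widehat\sigma^2(x)\xrightarrow{d}\sigma^2(0)\{\gamma+(1-\gamma)\chi_1\}$. The estimator is consistent if and only if $\liminf c\log(nh)\ge1$.*

*(iii) For the Epanechnikov kernel, (5) holds if and only if*
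$$\log(nh)+\tfrac12\log\log(nh)-1/c\to+\infty.$$

*(iv) Define $\widehat\sigma^2$ arbitrarily where (2) has no solution. There is $\kappa>0$ such that, for all large $n$,*
$$P\Big(\int_0^1(\widehat\sigma^2-\sigma^2)^2\ge\kappa(n\log n)^{-1/2}\Big)\ge\kappa.$$

**Remarks.** Both parts of Theorem 1 of Phillips and Xu correspond to the case of (5) in which $c$ is bounded away from zero. Every sequence $x_n$ with $nx_n\to\infty$ has a subsequence in one of the three regimes. The condition $nx\to\infty$ cannot be dropped: if $nx$ stays bounded, then with non-vanishing probability no observation lies to the left of $x$, and (2) has no solution.

The proof shows where the transition comes from. For small $c$, the observation with rescaled position $y=nf(0)X$ near the endpoint receives weight close to $c/(y+t)$, where $t$ is set so that the weights sum to one. Spread-out harmonic weights of this form have total mass at most about $c\log(nh)$. When that is less than one, the remaining mass falls on the first observation.

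The new estimator has no such transition. Let $\widetilde S^2(x)=\sum\widetilde p_i^2(\widehat r_i^2-\widetilde\sigma^2(x))^2$.

**Theorem 2.** *Let the Assumption hold. The conditions on $K$ and $h$ are not used.*

*(i) For every sequence $x=x_n\in[0,1]$,*

$$\frac{\widetilde\sigma^2(x)-\sigma^2(x)-\mu_1\dot\sigma^2(x)-\frac12\mu_2\ddot\sigma^2(x)}{\widetilde S(x)}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{\widetilde S^2(x)}{V(x)\sum\widetilde p_i^2}\xrightarrow{p}1.$$

*(ii) For $x\le1/2$ put $\ell_n(x)=\min\{n^{-1/5},\max(x,n^{-1/3})\}$. With probability tending to one, $Q_n(x)$ and $\sum\widetilde p_i^2$ are of exact order $1/(n\ell_n(x))$, uniformly in $x$. If $x=o(n^{-1/5})$, then*

$$Q_n(x)=(1+o_p(1))\min_{\mu>0}\Big\{\frac4{9nf(0)\mu}+A(\mu-x)^2\Big\}.\tag{7}$$

*If $x\ge h_*:=\{15/(4Bnf(x))\}^{1/5}$, then $Q_n(x)=(1+o_p(1))\,3/(4nf(x)h_*)$, and the asymptotic bias and variance are those of the interior local linear estimator with the Epanechnikov kernel and bandwidth $h_*$.*

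*(iii) $\int_0^1(\widetilde\sigma^2-\sigma^2)^2=O_p(n^{-4/5})$.*

**Remarks.** Since (i) holds along every sequence, the normal approximation is uniform in $x\in[0,1]$. Formula (7) gives

$$Q_n(0)\sim3A^{1/3}\Big(\frac2{9nf(0)}\Big)^{2/3},\qquad Q_n(x)\sim\frac4{9nf(0)x}\quad(n^{-1/3}\ll x\ll n^{-1/5}).\tag{8}$$

For a direct comparison, take $h\asymp n^{-1/5}$ and $x=\gamma h/\log(nh)$ with $\gamma>0$ fixed. The squared error of $\widetilde\sigma^2(x)$ is of order $n^{-4/5}\log n$. The estimator $\widehat\sigma^2(x)$ is slower by a power of $n$ when $\gamma>1$, and inconsistent when $\gamma<1$.

## 3 Other Estimators

The rate in Theorem 2 slows from $n^{-2/5}$ in the interior to $n^{-1/3}$ at the endpoint. We now show that two wide classes of estimators cannot do better, even when $m=0$ is known.

Call an estimator *non-negative quadratic* if it equals $Y'HY$, where $H$ is a positive semidefinite matrix depending on the design. This covers every average of squared residuals from a linear smoother with non-negative design-based weights. Call an estimator *monotone* if it is a function of the design and of $Y_1^2,\dots,Y_n^2$ that is non-decreasing in each $Y_i^2$. A monotone estimator may be arbitrarily nonlinear.

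Fix $s,M_1,M_2>0$ and put $r_n=1/\log n$. Let $\mathcal V_n(x)$ consist of the functions $\sigma^2$ such that

- $\sup|\sigma^2-s|\le(1+M_1+M_2)r_n$;
- $\sigma^2$ is twice continuously differentiable within distance $r_n$ of $x$, with $|\ddot\sigma^2|\le M_2$ there and $|\dot\sigma^2(x)|\le M_1$.

For an estimator $T$, define

$$\mathcal R_n(T)=\sup_{\sigma^2\in\mathcal V_n(x)}E\big\{(T-\sigma^2(x))^2\,\big|\,X_1,\dots,X_n\big\}.$$

**Theorem 3.** *Let the design satisfy the Assumption, and let $m=0$. Let the $\varepsilon_i$ be iid and independent of the design, with $0<\xi^2<\infty$. Put $V=s^2\xi^2$, $A=M_1^2/V$ and $B=M_2^2/(4V)$. For every sequence $x\in[0,1/2]$:*

*(i) Both $\mathcal R_n(\sum\widetilde p_iY_i^2)$ and the infimum of $\mathcal R_n$ over non-negative quadratic estimators equal $(1+o_p(1))VQ_n(x)$.*

*(ii) If the errors are Gaussian, the infimum of $\mathcal R_n$ over monotone estimators is at least $(\pi^{-2}-o_p(1))VQ_n(x)$. If also $n^{-1/3}\ll x\ll n^{-1/5}$, it equals $(1+o_p(1))\,4V/(9nf(0)x)$.*

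By Theorem 2, estimating $m$ does not change the limit law of $\sum\widetilde p_iY_i^2$. In the interior,

$$VQ_n(x)\sim\tfrac34\,15^{-1/5}M_2^{2/5}\{V/(nf(x))\}^{4/5},$$

which is the linear minimax risk of Fan (1993). Non-negative weights therefore cost nothing there.

Near an endpoint they do have a cost. Local linear smoothers keep the rate $n^{-2/5}$ at the endpoint (Cheng, Fan and Marron, 1997), and truncation at zero makes them non-negative. We do not claim to improve on that rate. Theorem 3 shows that an estimator can attain it at the endpoint only if it sometimes reports lower volatility in response to a larger shock.

## 4 Summary

Under the Assumption, the normal limit for the empirical likelihood tilt holds exactly when $\tau_n\to\infty$. Closer to the endpoint it is replaced first by a Poisson series and then by the law of a single squared innovation. The tilt (3) keeps non-negative weights, has a studentized normal limit on the whole support, and attains the integrated rate $n^{-4/5}$. It is optimal in the senses given in Theorem 3. All results are asymptotic, and no simulation evidence is offered.

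## 5 Appendix

Throughout, $C$ denotes a constant that may change from line to line. Put $e_i=\sigma(X_i)\varepsilon_i$, $\zeta_i=e_i^2-\sigma^2(X_i)$ and $\Delta=\widehat m-m$. Then

$$\widehat r_i^2-\sigma^2(X_i)=\zeta_i-2e_i\Delta(X_i)+\Delta(X_i)^2.\tag{9}$$

We pass to subsequences freely, and we use three standard facts.

- For $p>2$, variables $U,U'$ that are $j$ periods apart satisfy $|Cov(U,U')|\le C\beta(j)^{1-2/p}\|U\|_p\|U'\|_p$ (Davydov, 1968).
- The joint law of $M$ blocks separated by gaps of length $r$ is within $M\beta(r)$, in total variation, of the product of their marginal laws (Berbee, 1979).
- A sum of independent point processes has a Poisson limit if the summands are non-empty with uniformly small probability, the total expected number of pairs within summands tends to zero, and the total mean measure converges (Kallenberg, 2002, Chapter 16).

**Lemma 1.** *(a) Let $U_i=U(X_i,Y_i)$ satisfy $\sup_xE(|U_1|^{2+2\delta}|X_1=x)\le C$. Let $|g|\le1$ vanish outside an interval of length $\ell\le1$. With $\theta=\delta/(1+\delta)$,*

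$$\sum_{j\ge2}|Cov(g(X_1)U_1,g(X_j)U_j)|\le C\ell^{1+\theta/3}.$$

*In particular, a sum of $g(X_i)U_i$ over any $q$ indices has variance at most $Cq\ell$.*

*(b) Let $\ell\to0$, $k=n\ell\to\infty$, $x_n'\to x_0$ in $[0,1]$, and $v_i=(X_i-x_n')/\ell$. Suppose the intervals $\{v:x_n'+\ell v\in[0,1]\}$ converge to $I$. For a step function $G$ with bounded support,*

$$k^{-1/2}\sum G(v_i)\zeta_i\xrightarrow{d}\mathcal N\Big(0,f(x_0)V(x_0)\int_IG^2\Big).$$

*(c) For every $R$, the points $(nf(0)X_i,\varepsilon_i^2)$ in $[0,R]\times[0,\infty)$ converge in law to the points $(\Gamma_j,\chi_j)$ in that set.*

**Proof.** (a) The squared $L^{2+2\delta}$ norm of each term is at most $C\ell^{1-\theta}$. Both design points lie in the interval with probability at most $C\ell^2$. Hölder's inequality therefore bounds each covariance by $C\ell^{1+\theta}$. Davydov's inequality bounds the covariance at lag $j$ by $C\beta(j)^\theta\ell^{1-\theta}$. Use the first bound up to lag $J=\ell^{-2\theta/3}$, and use $\sum_{j>J}\beta(j)^\theta\le CJ^{-2}$ beyond it.

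(b) Truncate $\zeta_i$ at $k^{1/100}$ and recenter it given $X_i$. By (a) and Assumption (ii), this changes the normalized sum by $o_p(1)$. Call the resulting normalized summands $b_i$, so that $|b_i|\le Ck^{-0.49}$.

Divide time into blocks of length $q=\lfloor n^{0.3}\rfloor$ separated by gaps of length $r=\lfloor n^{1/4}\rfloor$. By (a), the gaps and the last incomplete block are negligible, and the block variances add up to the stated limit. Since $\beta(r)=O(r^{-3})$, we have $(n/q)\beta(r)\to0$, so the blocks may be treated as independent.

It remains to check Lindeberg's condition. If $k\ge n^{2/3}$, every block sum is at most $Cqk^{-0.49}\to0$. Suppose $k<n^{2/3}$. Whenever a block has $\sum|b_i|>\epsilon\ge2\max|b_i|$, it satisfies $(\sum|b_i|)^2\le2\sum_{i\ne j}|b_ib_j|$. By Assumption (iii), the Lindeberg sum is then at most

$$C(n/q)\,q^2\ell^2k^{-0.98}=Cq\ell k^{0.02}\to0.$$

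(c) Use the same blocks. The expected number of points from the gaps and the incomplete block tends to zero. Each block contains a point with probability $O(q/n)$, and the total expected number of pairs within blocks is $O(q/n)$. The mean measure converges to $dy\times F_0$. ∎

Partition $[0,1]$ into $\lceil n^{2/5}\rceil$ equal cells. Let $\mathcal D_n$ be the event that every cell count is within a factor $1\pm n^{-1/20}$ of its mean. Lemma 1(a) and Chebyshev's inequality give $P(\mathcal D_n^c)=O(n^{-1/10})$. On $\mathcal D_n$, design sums of bounded Lipschitz functions with bounded support, at any scale of order $n^{-1/3}$ or more, are uniformly approximated by the corresponding integrals against $nf$.

**Lemma 2.** *$\sup\Delta^2=o_p(n^{-2/5})$ and $\int_0^1(\Delta')^2=o_p(1)$.*

**Proof.** Put $w_i=(X_i-y)/h_2$ and $\mathbf w_i=(1,w_i)'$. Then $\Delta(y)$ is the first coordinate of $M(y)^{-1}\{Z(y)+b(y)\}$, where

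$$M=\frac1{nh_2}\sum W(w_i)\mathbf w_i\mathbf w_i',\qquad Z=\frac1{nh_2}\sum W(w_i)\mathbf w_ie_i,$$

and $b$ is $Z$ with $e_i$ replaced by $m(X_i)-m(y)-m'(y)(X_i-y)$. These functions are Lipschitz in $y$. On $\mathcal D_n$ we have, uniformly,

$$M^{-1}=O(1),\qquad dM/dy=O(1/h_2),\qquad b=O(h_2^2),\qquad db/dy=O(h_2).$$

Lemma 1(a) gives $E|Z|^2\le C/(nh_2)$ and $E|dZ/dy|^2\le C/(nh_2^3)$. Also $\sup|Z|^2\le\|Z\|_2^2+2\|Z\|_2\|dZ/dy\|_2$. Hence

$$\sup\Delta^2=O_p\{h_2^4+(nh_2^2)^{-1}\},\qquad\int(\Delta')^2=O_p\{h_2^2+(nh_2^3)^{-1}\}.$$

Now apply Assumption (vi). ∎

The next lemma allows the weights to depend on the whole sample.

**Lemma 3.** *In the setting of Lemma 1(b), let $\widehat G$ be a random Lipschitz function on $\mathbb R$ that converges pointwise in probability to a non-random $G$. Suppose that, with probability tending to one,*

$$|\widehat G(v)|\le\frac C{1+|v|},\qquad|\widehat G'(v)|\le\frac C{(1+|v|)^{7/4}},\qquad\widehat G(v)=0\ \text{ for }\ell|v|>Cn^{-1/5}.$$

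*Then*

$$k^{-1/2}\sum\widehat G(v_i)\{\widehat r_i^2-\sigma^2(X_i)\}\xrightarrow{d}\mathcal N\Big(0,f(x_0)V(x_0)\int_IG^2\Big).$$

**Proof.** We treat the three terms of (9) in turn. Let

$$S(v)=k^{-1/2}\sum\zeta_i\big(1\{0<v_i\le v\}-1\{v<v_i\le0\}\big).$$

Then $S(0)=0$ and $E\{S(v)-S(v')\}^2\le C|v-v'|$. The first term contributes $-\int\widehat G'S$.

Replace $S$ by its step approximation on a grid of mesh $\epsilon$ in $[-R,R]$, and by zero outside. On the event where the bounds hold, the change is dominated by a variable with mean at most $C(\epsilon^{1/2}+R^{-1/4})$. The new integral is a finite linear combination of values of $S$, with coefficients that converge in probability. By Lemma 1(b), it converges to the same combination for a Brownian motion with variance $f(x_0)V(x_0)$ per unit length on $I$. Letting $\epsilon\to0$ and $R\to\infty$ gives the stated normal law.

Define $S^e$ like $S$, with $e_i$ in place of $\zeta_i$, and extend $\Delta$ by constants outside $[0,1]$. Integration by parts and the Cauchy–Schwarz inequality give

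$$\Big|k^{-1/2}\sum\widehat G(v_i)\Delta(X_i)e_i\Big|\le\sup|\Delta|\int|\widehat G'S^e|+\|\Delta'\|_2\Big(\ell\int_{|v|\le1/\ell}(\widehat GS^e)^2\Big)^{1/2}.\tag{10}$$

Since $ES^e(v)^2\le C|v|$, the factors multiplying $\sup|\Delta|$ and $\|\Delta'\|_2$ are $O_p(1)$. So (10) is $o_p(1)$ by Lemma 2.

Finally, $\sum|\widehat G(v_i)|=O_p\{k\log(1+Cn^{-1/5}/\ell)\}=O_p(k^{1/2}n^{2/5})$. By Lemma 2, the third term of (9) also contributes $o_p(1)$. ∎

**Proof of Theorem 1.**

*Step 1: $c$ bounded away from zero.* The function $\lambda\mapsto\int_{-c}^1z/(1+\lambda z)$ is strictly decreasing. It diverges at both ends of its domain, because $z$ is Lipschitz and takes both signs. Thus $\lambda_c$ exists and is unique.

Let $c\to c_0\in(0,\infty]$ and $x\to x_0$. Then $\lambda_c\to\lambda_{c_0}$, so $1-\lambda_ccK(c)$ is bounded away from zero and $\tau_n\to\infty$. Lemma 1(a), applied to the last sum in (2) at $\lambda_{c_0}\pm\epsilon$, shows that $\widehat\lambda\to_p\lambda_{c_0}$.

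Apply Lemma 3 with $\ell=h$, $x_n'=x$ and $\widehat G=K/\max(1+\widehat\lambda z,\epsilon_0)$, where $\epsilon_0>0$ is small enough not to affect the weights. Lemma 1(a) gives $(nh)^{-1}\sum\widehat G(u_i)=f(x)\overline K_0+o_p(1)$. Together with Taylor's formula and the moment restriction, it also gives

$$\sum\widehat p_i\sigma^2(X_i)-\sigma^2(x)=\frac{h^2\overline K_1}{2\overline K_0}\ddot\sigma^2(x)+o_p(h^2).$$

This proves (5). From now on, $c\to0$.

*Step 2: the constants.* Put $N=nhf(0)$ and $D=Nc=nf(0)x\to\infty$. Use the coordinate $y=N(u+c)$, so that $y_i=nf(0)X_i$ and the point $x$ corresponds to $y=D$. For $|t|\le D/2$ define

$$\lambda(t)=\frac1{z(c+t/N)},\qquad q_t(y)=\frac1{1+\lambda(t)z(u)},$$

$$\phi_t(y)=\frac{K(0)}{N\{z(c+t/N)+z(u)\}}=\frac{K(0)\lambda(t)}Nq_t(y),\qquad\psi_t(y)=\phi_t(y)-\phi_t(\infty).$$

The function $\psi_t$ is a positive multiple of $q_t-1$ and vanishes for $y\ge N+D$.

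The function $z$ is odd, and $z'=K(0)(1+O(c))$ almost everywhere on $[-2c,2c]$. Hence, for $0\le y\le D$ and $y+t>0$,

$$\phi_t(y)=\frac{1+O(c)}{y+t},\qquad q_t(y)=(1+O(c))\frac{D+t}{y+t}.\tag{11}$$

For $y>D$ we have $0<\phi_t\le C/D$. Wherever $\phi_t$ and $\phi_{t'}$ are positive,

$$\phi_t-\phi_{t'}=(1+O(c))(t'-t)\phi_t\phi_{t'}.\tag{12}$$

For $t>0$, the equation $\lambda(t)=\lambda_c$ is equivalent to $\int_0^\infty\psi_t=0$, that is, to

$$N^{-1}\int_0^{N+D}q_t\,dy=1+c.\tag{13}$$

By (11), the range $y\le D$ contributes $(1+O(c))(c+t/N)\log(1+D/t)$ to the left side. The range $y>D$ contributes at most

$$\iota_c=\int_0^1\frac{du}{1+z(u)/z(2c)}\to0.$$

At $t=De^{-(1\pm\epsilon)/c}$ the left side of (13) therefore tends to $1\pm\epsilon$. So $\lambda_c=\lambda(t_n)$, where $c\log(D/t_n)\to1$. In particular, $\eta=t_n/N$ is smaller than every power of $c$.

Using (11) again,

$$\tau_n=D/q_{t_n}(0)\sim t_n,\qquad\overline K_0\to K(0),\qquad\overline K_1=O(1),\qquad\overline K_2\sim K(0)^2c^2/\eta.$$

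This proves (6).

Put $\rho_n=(N^{-1/4}+D^{-1})/c$ and $L_n=\log(1/t_n)$. If $c\ge1/(2\log N)$, then $\rho_n\to0$. This applies for large $n$ whenever $t_n$ is bounded away from zero. If $c<1/(2\log N)$, then $cL_n\ge1/2-o(1)$. Hence $\rho_n=o(L_n)$ whenever $t_n\to0$.

*Step 3: the sample multiplier.* Let $y_{(1)}<y_{(2)}<\cdots$ be the ordered $y_i$. For $t>-y_{(1)}$ put $\Psi_n(t)=\sum\psi_t(y_i)$. This is a positive multiple of $-\sum z(u_i)/\{1+\lambda(t)z(u_i)\}$. It therefore changes sign at most once, from positive to negative, and a zero $\widehat t$ gives $\widehat\lambda=\lambda(\widehat t)$.

Fix $R\ge0$. Let $t\ge-R/2$ be non-random, with $R+t>0$ and $t=O(1+t_n)$. We claim that

$$\sum_{y_i>R}\psi_t(y_i)=(1+O(c))\log\frac{R+t_n}{R+t}-(1+O(c))\log\frac{R+t_n}{t_n}+U+O_p(\rho_n)+o(1),\tag{14}$$

where $EU^2\le C/(R+t)$ with $C$ independent of $R$.

The $y_i$ have intensity $1+O(y/n)$. So the mean of the sum is $\int_R^\infty\psi_t+O(h/c)$, and $h=O(N^{-1/4})$ by Assumption (vi). Since $\int_0^\infty\psi_{t_n}=0$,

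$$\int_R^\infty\psi_t=\int_R^\infty(\psi_t-\psi_{t_n})-\int_0^R\psi_{t_n}.$$

By (11) and (12), the integrals $\int_R^D(\phi_t-\phi_{t_n})$ and $\int_0^R\psi_{t_n}$ give the two logarithms in (14), up to $o(1)$. The remaining parts are $O(N|t-t_n|/D^2)=O(\rho_n+\eta/c^2)$.

For the fluctuation, split $(R,D]$ into intervals on which $y+t$ doubles, and apply Lemma 1(a) to each. The standard deviations sum to at most $C(R+t)^{-1/2}$, which gives $U$. The range $y>D$ has standard deviation at most $C\sqrt N/D\le C\rho_n$. This proves (14).

There are now three cases.

(a) Suppose $t_n\to\infty$. Take $R=0$ and $t=t_ne^{\pm\epsilon}$. Then $\Psi_n(t)\to_p\mp\epsilon$, so $\widehat t/t_n\to_p1$.

(b) Suppose $t_n\to\tau\in(0,\infty)$, and fix $t$. Apply Lemma 1(c) and (11) to the points with $y_i\le R$, apply (14) to the others, and let $R\to\infty$. On $\{y_{(1)}>-t\}$, this shows that $\Psi_n(t)$ converges in law to $\Psi(t)+\log\tau$, jointly with the marked points. Now

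$$\{\widehat t\le t\}=\{y_{(1)}>-t,\ \Psi_n(t)\le0\},$$

and $P(T_\tau=t)=0$ for all but countably many $t$. Hence $\widehat t\to_dT_\tau$, jointly with the marked points.

(c) Suppose $t_n\to0$. Fix a large $R$ and work on $\{y_{(1)}<R/2\}$, whose probability tends to $1-e^{-R/2}$. At $t=0$ and $t=-R/2$, the sum in (14) equals $-L_n(1+o_p(1))$. The same holds uniformly between these two values, because $\phi_t$ is monotone in $t$ and the constants $\phi_t(\infty)$ change the sum by only $O_p(N/D^2)=O_p(\rho_n)$.

Take $t=-y_{(1)}+1/\{(1\pm\epsilon)L_n\}$, which is negative with probability tending to one. The first point contributes $(1\pm\epsilon+o(1))L_n$ to $\Psi_n(t)$. By Lemma 1(c), the other points in $[0,R]$ contribute $O_p(1)$. Since $R$ and $\epsilon$ are arbitrary, $(y_{(1)}+\widehat t\,)L_n\to_p1$.

In all three cases $\widehat t=o_p(D)$.

*Step 4: the weights.* The equation $\Psi_n(\widehat t)=0$ says that

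$$\sum_{y_i<N+D}q_{\widehat t}(y_i)=\#\{i:y_i<N+D\}=N(1+o_p(1)).$$

The terms with $y_i>D$ contribute $O_p(N\iota_c)=o_p(N)$. For the others, $K(u_i)=K(0)(1+O(c))$. Thus $\sum K(u_i)q_{\widehat t}(y_i)=K(0)N(1+o_p(1))$, and

$$\widehat p_i=c\,(1+o_p(1))\,w_{\widehat t}(y_i),\qquad w_t(y)=\frac{K(u)q_t(y)}{K(0)D},\tag{15}$$

with the same factor $1+o_p(1)$ for all $i$.

By (11), $(y+t)w_t(y)\to1$ uniformly over $y\le D$ when $t=o(D)$. For $u>0$ we have $Kq_t\le\min\{C,1/(\lambda(t)u)\}\le CD/y$. Also $d(Kq_t)/du=\{K'-\lambda(t)K^2\}q_t^2$. It follows that, for $y\ge0$ and $y+t>0$,

$$w_t(y)\le\frac C{y+t},\qquad|w_t'(y)|\le\frac C{(y+t)^2}+\frac{C\,1\{y\le2N\}}{ND}.\tag{16}$$

The moment restriction gives

$$\Big|\sum\widehat p_i\sigma^2(X_i)-\sigma^2(x)\Big|\le Ch^2\le CN^{-1/2}.\tag{17}$$

*Step 5: the three limits.* In case (a), apply Lemma 3 with

$$x_n'=0,\qquad\ell=\eta h,\qquad\widehat G(v)=t_nw_{\widehat t}(t_n|v|),\qquad G(v)=1/(1+|v|).$$

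The required bounds follow from (16), because $\eta^2/c\le C(1+|v|)^{-7/4}$ for $|v|\le2/\eta$. Since $\int_0^\infty G^2=1$ and $n\ell f(0)=t_n$, we obtain from (15)

$$\frac{\sqrt{t_n}}c\sum\widehat p_i\{\widehat r_i^2-\sigma^2(X_i)\}\xrightarrow{d}\mathcal N(0,V(0)).$$

After the same scaling, both (17) and the bias term in (5) are $O(\sqrt\eta/c)\to0$. With (6), this proves (5).

In cases (b) and (c), work on $\{|\widehat t|\le R/2\}$, which has probability close to one for large $R$. Integration by parts, (16) and Lemma 1(a) show that $|\sum_{y_i>R}w_{\widehat t}(y_i)\zeta_i|$ is dominated by a variable with mean at most

$$C\int_R^{2N}\Big(\frac1{y^2}+\frac1{ND}\Big)\sqrt y\,dy\le C(R^{-1/2}+\rho_n).$$

In case (b), apply the joint convergence of Step 3 to the points with $y_i\le R$, and let $R\to\infty$. This gives

$$c^{-1}\sum\widehat p_i\zeta_i\xrightarrow{d}\sigma^2(0)Z,\qquad Z=\sum_j\frac{\chi_j-1}{\Gamma_j+T_\tau}.$$

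The series converges almost surely, since its conditional variance given the $\Gamma_j$ is finite. By (6), $c\log(nh)\to1$ in this case.

In case (c), $w_{\widehat t}(y_{(1)})/L_n\to_p1$. All the other points together contribute $O_p(1+\rho_n)=o_p(L_n)$ to $\sum w_{\widehat t}(y_i)\zeta_i$. Hence

$$(cL_n)^{-1}\sum\widehat p_i\zeta_i\xrightarrow{d}\sigma^2(0)(\chi_1-1).$$

In both cases the scale, $c$ or $cL_n$, is bounded and is eventually at least $1/(2\log N)$. So (17) is negligible and $\sum\widehat p_ie_i^2=O_p(1)$. The effect of estimating $m$ is at most

$$\sup\Delta^2+2\sup|\Delta|\Big(\sum\widehat p_ie_i^2\Big)^{1/2}=o_p(n^{-1/5}),$$

which is also negligible. This proves the limits in (ii) and (iii).

*Step 6: non-normality and necessity.* Let $\Pi(y)=\#\{j:\Gamma_j\le y\}$, and write $T=T_\tau$. For large $R$, outside an event of probability at most $Ce^{-\sqrt R/C}$, we have $\Gamma_1\le R/2$ and $|\Pi(y)-y|\le y^{3/4}$ for all $y\ge R$. Then $T>-R/2$, and integration by parts gives

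$$\sum_{\Gamma_j\le R}\frac1{\Gamma_j+T}=\log(R+T)+O(1),\qquad\sum_{\Gamma_j>R}\frac1{(\Gamma_j+T)^2}\le\frac CR.$$

If $T>R$, the first sum would be at most 2, which is impossible for large $R$. So the first sum is at most $\log R+C$.

Since $\chi_j\ge0$, the terms of $Z$ with $\Gamma_j\le R$ add up to at least $-\log R-C$. Also $Ee^{-a(\chi_1-1)}\le\exp(a^2E\chi_1^2/2)$ for $a\ge0$. Hence the sum of the other terms is below $-1$ with conditional probability at most $e^{-R/C}$. Therefore

$$P(Z<-\log R-C)\le Ce^{-\sqrt R/C}.$$

The variable $Z$ is non-degenerate, and no non-degenerate normal law has so light a tail.

If $\tau_n\not\to\infty$, some subsequence falls under (ii) or (iii). Along it, the left side of (5) converges to $\sqrt\tau Z/\xi(0)$ or to $0$, respectively. So (5) fails. ∎

**Proof of Corollary 1.** Part (i) follows from (6), and from Step 1 when $c$ does not tend to zero.

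For (ii), if $c\log(nh)\to\gamma\le1$, then (6) gives $c\log(1/\tau_n)\to1-\gamma$. When $\gamma<1$, Theorem 1(iii) gives the stated limit, which is non-degenerate. When $\gamma\ge1$, the error tends to zero in each of the three regimes.

For (iii), it suffices to consider $c\to0$. For the Epanechnikov kernel,

$$\frac{K(0)}{z(u)}=\frac1u+\frac1{2(1-u)}-\frac1{2(1+u)}.$$

So the range $y>D$ contributes $\frac32c\log(1/c)+O(c)$ to (13). The range $y\le D$ contributes $c\log(c/\eta)+O(c)$. Hence $\tau_n\asymp nh\,c^{-1/2}e^{-1/c}$, which diverges exactly under the stated condition.

For (iv), let $\mathcal E(x)=(\widehat\sigma^2(x)-\sigma^2(x))^2$ and consider

$$\int_0^1\min\{1,\mathcal E(\gamma h/\log(nh))\}\,d\gamma,\qquad\int_{1/4}^{1/2}\min\{1,nh\,\mathcal E(x)\}\,dx.$$

Both are bounded by one. By (ii), (5) and Fatou's lemma, their means are bounded away from zero. So each exceeds a positive constant with probability bounded away from zero. With such probability, the integrated squared error is at least a constant times

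$$\max\{h/\log(nh),\,1/(nh)\}\ge(n\log n)^{-1/2}.\qquad∎$$

**Proof of Theorem 2.** Let $x\le1/2$, $\ell=\ell_n(x)$ and $Q=Q_n(x)$. We work on $\mathcal D_n$.

*Step 1: bounds uniform in $x$.* If $x\le n^{-1/3}$, use equal weights on $[0,\ell]$ in (3). Otherwise, use the mixture of equal weights on $[x-\ell,x)$ and equal weights on $(x,x+\ell]$ that has first moment zero. In either case we find $Q\le C/(n\ell)$.

Let $g(y)$ be the right side of (4) at $d=y-x$. The set $J=\{y\in[0,1]:g(y)>0\}$ is an interval containing $x$, and $g$ is concave on it. Let $\omega$ be its length. It contains at least $1/\sum\widetilde p_i^2\ge1/Q$ observations, so $\omega\ge\ell/C$.

By concavity, $g\ge\frac12\sup_Jg$ on a subinterval of length $\omega/2$. The weights sum to one, so $\sup_Jg\le C/(n\omega)$. Hence, for a small constant $c_1>0$, every interval of length $2c_1\omega$ carries weight at most $1/2$. It follows that

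$$\mu_2\ge c_1^2\omega^2/2,\qquad\mu_1\ge c_1\omega-x,\qquad A\mu_1^2+B\mu_2^2\le Q=g(x)\le C/(n\omega).$$

Thus $\omega\le Cn^{-1/5}$, and either $\omega\le2x/c_1$ or $\omega\le Cn^{-1/3}$. So $\omega\asymp\ell$, and $Q\ge\sum\widetilde p_i^2\ge1/(Cn\ell)$. This proves the first claim of (ii).

With $v_i=d_i/\ell$, write

$$n\ell\,\widetilde p_i=(a_0-a_1v_i-a_2v_i^2)_+,\qquad(a_0,a_1,a_2)=(n\ell Q,\ n\ell^2A\mu_1,\ n\ell^3B\mu_2).\tag{18}$$

This quadratic is bounded on an interval that contains $0$ and has length bounded below. So its coefficients are bounded. In particular,

$$|\mu_1\mu_2|\le C/n=o(Q).\tag{19}$$

*Step 2: the weights have a non-random limit.* Pass to a subsequence along which $\mathcal D_n$ eventually holds almost surely and

$$x\to x_0,\qquad x/\ell\to\kappa\in[0,\infty],\qquad n\ell^3\to s_3\in[1,\infty],\qquad n\ell^5\to s_5\in[0,1].$$

Let $f_0=f(x_0)$ and $I=[-\kappa,\infty)$. Any limit point of the coefficients in (18) gives a function $G=(a_0-a_1v-a_2v^2)_+$ with bounded support in $I$, such that

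$$f_0\int_IG=1,\qquad f_0\int_IvG=\frac{a_1}{As_3},\qquad a_2=Bs_5f_0\int_Iv^2G.\tag{20}$$

Here $1/\infty=0$. Suppose $G=P_+$ and $G^*=P_+^*$ both solve (20), with quadratics $P$ and $P^*$. Then

$$f_0\int_I(G-G^*)^2\le f_0\int_I(G-G^*)(P-P^*)=-\frac{(a_1-a_1^*)^2}{As_3}-Bs_5\Big(f_0\int_Iv^2(G-G^*)\Big)^2\le0.$$

So the solution is unique, and the coefficients converge to a non-random limit.

*Step 3: part (i).* Multiply the function in (18) by a fixed Lipschitz cutoff with bounded support that leaves the weights unchanged. Lemma 3 then applies, and $n\ell\sum\widetilde p_i^2\to f_0\int_IG^2$. Taylor's formula gives

$$\sum\widetilde p_i\sigma^2(X_i)=\sigma^2(x)+\mu_1\dot\sigma^2(x)+\tfrac12\mu_2\ddot\sigma^2(x)+o(\ell^2),$$

and $\ell^2\le(n\ell)^{-1/2}$. This proves the normal limit with $V(x)\sum\widetilde p_i^2$ in place of $\widetilde S^2(x)$.

Uniformly over the observations with positive weight, $\widehat r_i^2-\widetilde\sigma^2(x)=\zeta_i+o_p(1)(1+|e_i|)$. Moreover, with the same cutoff applied to $G$,

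$$(n\ell)^{-1}\sum G(v_i)^2\zeta_i^2\to_pf_0V(x_0)\int_IG^2.$$

To see this, truncate $\zeta_i^2$, apply Lemma 1(a) to the bounded part, and bound the mean of the remainder by Assumption (ii). Hence $n\ell\,\widetilde S^2(x)$ has the same limit, which completes (i).

*Step 4: the constants in (ii).* If $x=o(n^{-1/5})$, then $s_5=0$ and $\kappa\le1$. So $a_2=0$ and $G$ is triangular:

$$G(v)=\frac{2(3\nu-\kappa-v)_+}{9f_0\nu^2}\quad\text{for some }\nu>0.$$

The second equation in (20) becomes $\nu-\kappa=2/(9f_0As_3\nu^2)$.

If $s_3<\infty$, this is the first order condition for minimizing $4/(9f_0\nu)+As_3(\nu-\kappa)^2$, and $a_0=G(0)$ equals the minimum. If $s_3=\infty$, then $\nu=\kappa=1$ and $a_0=4/(9f_0)$, which is the limit of those minima. This proves (7).

If $x\ge h_*$, then $s_3=\infty$, and the Epanechnikov weights with half-width $h_*$ solve (20). By (18), $\mu_1=O(1/(n\ell^2))$ is negligible. The remaining claims of (ii) follow.

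*Step 5: part (iii).* The bounds of Step 1 hold for all $x$ at once. The squared bias is at most $C(\mu_1^2+\mu_2^2)\le C/(n\ell)$. Let $S_x$ and $S_x^e$ be the processes in the proof of Lemma 3, centered at $x$. Integration by parts, (10) and Lemma 2 show that, with probability tending to one, for all $x\le1/2$,

$$(\widetilde\sigma^2(x)-\sigma^2(x))^2\le\frac C{n\ell_n(x)}\Big(1+\int_{|v|\le C}\{S_x(v)^2+S_x^e(v)^2\}\,dv\Big)+C\sup\Delta^4.$$

The inner integral has bounded mean, and $\sup\Delta^4=o_p(n^{-4/5})$. Finally,

$$\int_0^{1/2}\frac{dx}{n\ell_n(x)}=O\Big(n^{-4/5}+\frac{\log n}n\Big).$$

The interval $[1/2,1]$ is handled by reflection. ∎

**Proof of Theorem 3.** Condition on the design and work on $\mathcal D_n$.

The weights $\widetilde p_i$ vanish beyond distance $Cn^{-1/5}<r_n$ from $x$. Hence

$$\mathcal R_n\Big(\sum\widetilde p_iY_i^2\Big)\le(1+o(1))V\sum\widetilde p_i^2+(M_1|\mu_1|+M_2\mu_2/2)^2,$$

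which equals $(1+o(1))VQ_n(x)$ by (19). This estimator is both non-negative quadratic and monotone.

For the lower bounds, consider the following members of $\mathcal V_n(x)$:

$$\sigma_b^2(x+d)=s+(b_0+b_1d+b_2d^2)1\{|d|\le r_n\},\qquad|b_j|\le w_j,$$

where $(w_0,w_1,w_2)=(r_n,M_1,M_2/2)$. Write $\sigma_i^2=\sigma_b^2(X_i)$, and let $\sum'$ run over the indices with $|d_i|\le r_n$.

For an estimator $T$, let $\mathcal B(b)=E_bT-s-b_0$ be its bias, and put $p_i=\partial ET/\partial\sigma_i^2$. Then

$$\nabla\mathcal B=\Big(\sum{}'p_i-1,\ \sum{}'p_id_i,\ \sum{}'p_id_i^2\Big).$$

We show that there are numbers $\bar p_i\ge0$ such that

$$\mathcal R_n(T)\ge(1-o(1))V\sum{}'\bar p_i^2+\alpha\Big\{r_n^2\Big(\sum{}'\bar p_i-1\Big)^2+M_1^2\Big(\sum{}'\bar p_id_i\Big)^2+\frac{M_2^2}4\Big(\sum{}'\bar p_id_i^2\Big)^2\Big\},\tag{21}$$

with $\alpha=1$ in case (i) and $\alpha=\pi^{-2}$ in case (ii). The $o(1)$ term does not depend on $T$.

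If $T=Y'HY$, then $p_i=H_{ii}\ge0$, the bias is affine in $b$, and $Var\,T\ge\xi^2\sum\sigma_i^4p_i^2$. Averaging the risk over the eight points $b_j=\pm w_j$ gives (21) with $\bar p_i=p_i$ and $\alpha=1$.

For monotone $T$ we adapt the information inequality method of Brown and Low (1991) and Gill and Levit (1995). Clipping $T$ to $[0,2s]$ preserves monotonicity and does not increase the risk. The mean of the clipped estimator is a smooth function of the $\sigma_i^2$. Since $Y_i^2=\sigma_i^2\varepsilon_i^2$, monotonicity gives $p_i\ge0$.

The Gaussian scores for the $\sigma_i^2$ are orthogonal, with variances $1/(2\sigma_i^4)$. Bessel's inequality therefore gives $Var\,T\ge2\sum\sigma_i^4p_i^2$.

Now draw the $b_j$ independently from the densities $w_j^{-1}\cos^2(\pi b_j/(2w_j))$ on $[-w_j,w_j]$. Their scores are orthogonal, with variances $\pi^2/w_j^2$. Integration by parts and Bessel's inequality give

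$$E\mathcal B^2\ge\pi^{-2}\sum_jw_j^2(E\,\partial_j\mathcal B)^2.$$

Let $\bar p_i$ be the prior mean of $p_i$. Jensen's inequality then yields (21) with $\alpha=\pi^{-2}$.

Let $Q_n^\alpha$ be the minimum in (3) with $(\alpha A,\alpha B)$ in place of $(A,B)$, and put $P=\sum'\bar p_i$. If $P>0$, the vector $\bar p/P$, extended by zeros, is feasible in (3). So, for any $P\ge0$, the right side of (21) is at least

$$(1-o(1))\{P^2VQ_n^\alpha+\alpha r_n^2(P-1)^2\}\ge(1-o(1))\frac{VQ_n^\alpha}{1+VQ_n^\alpha/(\alpha r_n^2)}.$$

Since $Q_n^\alpha=O(n^{-2/3})$, this equals $(1-o(1))VQ_n^\alpha$. Taking $\alpha=1$ proves (i).

For (ii), note that $Q_n^\alpha\ge\alpha Q_n(x)$. When $n^{-1/3}\ll x\ll n^{-1/5}$, the second formula in (8) does not involve $A$ or $B$. So $Q_n^\alpha/Q_n(x)\to_p1$ there, and the lower and upper bounds agree. ∎
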